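\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}{{\it Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\dd}{\operatorname{dd}}

\title{Singular limits of recursive utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what a recursive utility converges to when consumption rates concentrate into a singular consumption process. The filtration is Brownian, and cumulative consumption and the terminal payoff are bounded. The aggregator $F$ may depend on the volatility $z$ of utility; its growth and its Lipschitz constants are at most linear in the rate $c$. Under a non-satiation condition, or a Lipschitz bound of order $\sqrt c$ in $z$, the largest possible limit is given by the maximal solution of a singular BSDE. The singular driver is the upper limit of $F/c$ as $c\to\infty$ and $|z|^2/c\to0$, so it never depends on $z$. It follows that a utility in this class is continuous in the sense of Hindy, Huang and Kreps if and only if it is a singular recursive utility in the sense of Dahl and {\O}ksendal. Under the Lipschitz bound, or under further monotonicity assumptions, we find all the limits. They form an interval.
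\end{abstract}

\section{Introduction}

Let $\xi(t)=\int_0^tc(s)ds$ be the amount consumed up to time $t$. The recursive utility of Duffie and Epstein (1992), in the general form of El Karoui et al.\ (1997), is the number $U(\xi)=Y(0)$, where $(Y,Z)$ solves a backward stochastic differential equation (BSDE)
\begin{equation}\label{eq:sdu}
dY(t)=-F(t,\xi(t),Y(t),Z(t),c(t))dt+Z(t)dB(t).
\end{equation}
Through $Z$, the aggregator $F$ can express aversion to risk or ambiguity; see Chen and Epstein (2002).

Equation \eqref{eq:sdu} has no meaning when consumption has no rate, for instance when $\xi$ is a local time. For such processes, Dahl and {\O}ksendal (2017) proposed the \emph{singular recursive utility}
\begin{equation}\label{eq:do}
dY(t)=-f(t,\xi(t),Y(t),Z(t))dt-g(t,\xi(t),Y(t))d\xi(t)+Z(t)dB(t).
\end{equation}
This form is postulated, and it is asymmetric: $f$ may depend on $Z$, while $g$ may not. One cannot just insert $Z$ into $g$, because $Z$ is only defined $dt$-a.e. But one can approximate $\xi$ by processes $\xi_n$ which have rates, and use \eqref{eq:sdu}.

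So we ask: What are the limits of $U(\xi_n)$? Do they produce a larger class than \eqref{eq:do}, with a singular driver which responds to risk?

Under the assumptions of Section~\ref{sec:problem}, including non-satiation or a Lipschitz bound of order $\sqrt c$ in $z$, we show that the largest limit solves a singular BSDE with singular driver
\begin{equation}\label{eq:intro}
\bar g(t,v,y)=\limsup_{c\to\infty,\ |z|^2/c\to0}\frac{F(t,v,y,z,c)}{c}.
\end{equation}
In particular, a term $g(t,\xi,Y,Z)d\xi$ turns into $\sup_zg(t,\xi,Y,z)d\xi$. The reason is that the agent can consume in short bursts, and can steer $Z$ during a burst by adjusting her later consumption. A burst with rate $c$, length $1/c$ and volatility $z$ adds the variance $|z|^2/c$, which is negligible exactly in the regime \eqref{eq:intro}. We deduce that, under the same assumptions, the only utilities \eqref{eq:sdu} which treat consumption at nearby dates as close substitutes are those of the form \eqref{eq:do}. Throughout, the noise is Brownian, and the $\xi_n$ are uniformly bounded and converge in probability.

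Continuity of this kind was introduced by Hindy, Huang and Kreps (1992), who showed that it forces a time-additive utility to be linear in the rate. Hindy and Huang (1992) carried it over to uncertainty. Thus linearity in $c$ is the expected half of our characterization, and the disappearance of $Z$ is the new half. Li and Riedel (2024) obtain continuous recursive utilities differently, by replacing the rate with a weighted average of past consumption.

BSDEs with an irregular integrator are studied by Pardoux and Zhang (1998), Diehl and Friz (2012) and Becherer and Sun (2025). The last two papers prove stability with respect to a deterministic integrator. In all three, the coefficient of the integrator is free of $Z$ by assumption. See also Hu et al.\ (2026) for adapted integrators with jumps.

For integral functionals, our question is the classical one of relaxation; see Goffman and Serrin (1964). There the singular part is the recession function, computed with the other variables fixed. The closest analogue of our result which we know is in Kr\"omer et al.\ (2021), where a deterministic state can be altered on the set where a measure concentrates. We are not aware of an earlier relaxation formula with concentration for BSDEs. Example~\ref{ex:threshold} shows that neither fixing $z$ nor optimizing over all $z$ gives the right answer in general.

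Section~\ref{sec:lump} sets up singular BSDEs for consumption with jumps, and Section~\ref{sec:relaxed} constructs the limit equation. The limits are identified in Section~\ref{sec:limits}, and the characterization is proved in Section~\ref{sec:char}. Section~\ref{sec:app} contains an application to optimal consumption, and examples which show the role of the assumptions.

\section{Problem formulation}\label{sec:problem}

Let $B$ be a $d$-dimensional Brownian motion with augmented natural filtration $\{\mc F_t\}_{t\in[0,T]}$. Let $\mc H^2$ be the space of progressive $Z$ with $E[\int_0^T|Z|^2dt]<\infty$.

A \emph{plan} is an adapted, c\`adl\`ag, non-decreasing process $\xi$ with $\xi(0^-)=0$ and $\xi(T)$ bounded. We write $\mc A$ for the set of plans, and $\dot\xi$ for a progressive density of the absolutely continuous part of $\xi$. A plan is \emph{regular} if $\xi(t)=\int_0^tc(s)ds$ with $c$ bounded. These plans form the set $\mc A_0$. We write $\xi_n\to\xi$ if the $\xi_n$ are bounded by a common constant and
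\[
E\Big[\int_0^T|\xi_n(t)-\xi(t)|dt+|\xi_n(T)-\xi(T)|\Big]\to0 .
\]
For uniformly bounded plans this is the convergence of Hindy and Huang (1992). Continuity of a functional always refers to this convergence.

The cash flow is
\[
dX(t)=b(t,X(t))dt+\sigma(t,X(t))dB(t)-d\xi(t),\qquad X(0^-)=x_0,
\]
where $b,\sigma$ are uniformly Lipschitz in $x$ and bounded at $x=0$. The terminal payoff is $H^\xi=h(X^\xi(T))$, where $h(x,\omega)$ is $\mc F_T$-measurable, bounded, and continuous in $x$. The usual estimate for the equation of $X+\xi$ shows that $\xi_n\to\xi$ implies $H^{\xi_n}\to H^\xi$ in $L^2$.

The \emph{aggregator} $F(t,v,y,z,c)$ is progressively measurable and continuous in $c\geq0$. Here $v\geq0$ is the amount consumed so far. Put $F_0=F|_{c=0}$. We assume throughout that, for a constant $K\geq1$ with $|h|\leq K$:
\begin{itemize}
\item[(A1)] $|F(t,0,0,0,c)|\leq K(1+c)$, and $F$ is Lipschitz in each of $v,y,z$ with constant $K(1+c)$.
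\item[(A2)] $F(t,v,y,z,c)\leq K(1+v+|y|)(1+c)+K\sqrt{1+c}\,|z|$.
\item[(A3)] For fixed $(\omega,v,y)$, the function $F/(1+c+|z|^2)$ is continuous in $t$, uniformly in $(z,c)$.
\end{itemize}
The following conditions are only used where stated.
\begin{itemize}
\item[(B1)] $F$ is Lipschitz in $z$ with constant $K\sqrt{1+c}$.
\item[(B2)] (Non-satiation) For each $R$ there is a $\kappa>0$ such that $F(t,v,y,0,c)\geq\kappa c-1/\kappa$ for $|y|\leq R$ and all $t,\omega,v,c$.
\item[(B3)] $F\geq F_0$, $F_0$ does not depend on $v$, and $h$ does not depend on $x$.
\end{itemize}

\begin{definition}
For $\xi\in\mc A_0$, let $(Y^\xi,Z^\xi)$ solve \eqref{eq:sdu} with $Y(T)=H^\xi$, and put $U(\xi)=Y^\xi(0)$. For $\xi\in\mc A$, the set of \emph{limit utilities} is
\[
\mc L(\xi)=\{u\in\mb R:\ U(\xi_n)\to u\mbox{ for some }\xi_n\in\mc A_0\mbox{ with }\xi_n\to\xi\}.
\]
\end{definition}

For a regular plan, \eqref{eq:sdu} is a Lipschitz BSDE. It has a unique square integrable solution, and the comparison theorem holds. We also use strict comparison: if two such equations have ordered drivers, the same terminal value and the same $Y(0)$, then they have the same solution, and the drivers agree a.e.\ along it. See El Karoui et al.\ (1997), Theorems 2.1 and 2.2.

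\begin{center}{\bf PROBLEM}\end{center}
Determine $\mc L(\xi)$ for $\xi\in\mc A$, and decide when $U$ is continuous.

\section{Singular BSDE with lump consumption}\label{sec:lump}

We need to give a meaning, for every $\xi\in\mc A$, to the equation
\begin{equation}\label{eq:sing}
\begin{aligned}
dY(t)&=-f(t,\xi(t),Y(t),Z(t),\dot\xi(t))dt-g(t,\xi(t),Y(t))d\xi(t)+Z(t)dB(t),\\
Y(T)&=H^\xi .
\end{aligned}
\end{equation}
We do so by completing the graph of $\xi$, as in Bressan and Rampazzo (1988). The resulting jump rule is the Marcus rule used by Becherer and Sun (2025). Let $\xi\leq m$ and $S=T+m$. For $s\in[0,S]$ define
\[
\theta(s)=\inf\{t:t+\xi(t)>s\}\wedge T,\qquad \eta(s)=(s-\theta(s))\wedge\xi(T).
\]
Each $\theta(s)$ is a stopping time. Both $\theta$ and $\eta$ are non-decreasing and Lipschitz, and $\xi(\theta^-)\leq\eta\leq\xi(\theta)$. Hence, for a.e.\ $s$,
\begin{equation}\label{eq:clock}
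\theta'+\eta'\leq1,\qquad \dot\xi(\theta)\theta'\leq\eta'.
\end{equation}

\begin{definition}
A solution of \eqref{eq:sing} consists of $Z\in\mc H^2$ and a bounded continuous process $\hat Y$, adapted to $\{\mc F_{\theta(s)}\}$, such that
\begin{equation}\label{eq:hat}
\begin{aligned}
\hat Y(s)&=H^\xi+\int_s^S\phi(r)dr-\int_{\theta(s)}^TZdB,\\
\phi&=f(\theta,\eta,\hat Y,Z(\theta),\dot\xi(\theta))\theta'+g(\theta,\eta,\hat Y)\eta'.
\end{aligned}
\end{equation}
We put $Y(t)=\hat Y(t+\xi(t))$ and $Y(0^-)=\hat Y(0)$. If $f$ does not depend on the rate, we call $\xi\mapsto Y(0^-)$ a \emph{singular recursive utility}.
\end{definition}

The process $Y$ is adapted, because $\theta(s)\leq t$ on $\{s\leq t+\xi(t)\}$. By a change of variables, the $f$-term in \eqref{eq:hat} equals $\int_{\theta(s)}^Tf(t,\xi,Y,Z,\dot\xi)dt$. For continuous $\xi$ we recover \eqref{eq:sing} with an ordinary Stieltjes integral. At a jump, $Y$ follows the equation $dy/dv=-g(t,v,y)$.

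\begin{lemma}\label{lem:est}
Consider any filtration on an interval $[0,T']$. Let $\Gamma$ be continuous, adapted and non-decreasing with values in $[0,S]$. Let $M$ be a continuous square integrable martingale with $d\langle M\rangle=\zeta^2d\Gamma$, $\zeta\geq0$. Suppose $D$ is a continuous semimartingale with $E[\sup D^2]<\infty$ and
\[
dD\geq-(L|D|+L\zeta+\beta)d\Gamma+dM
\]
for a constant $L$ and a process $\beta\geq0$. Then
\[
D^+(t)^2\leq e^{(L+1)^2S}E_t\Big[D^+(T')^2+\int_t^{T'}\beta^2d\Gamma\Big],
\]
where $E_t$ is conditional expectation at time $t$.
\end{lemma}

\begin{proof}
By It\^o's formula and Young's inequality,
\[
d(D^+)^2\geq-\big((L+1)^2(D^+)^2+\beta^2\big)d\Gamma+2D^+dM .
\]
Multiply by $e^{(L+1)^2\Gamma}$, integrate and take conditional expectations.
\end{proof}

For a regular plan we use $\Gamma(t)=t+\xi(t)$. If $dM=ZdB$, then $\zeta d\Gamma=\sqrt{1+c}\,|Z|dt$. So a Lipschitz constant of order $\sqrt{1+c}$ in $z$ gives estimates which depend on total consumption only. Weights of this kind go back to El Karoui and Huang (1997).

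\begin{proposition}\label{prop:wp}
Let $\xi\leq m$. Suppose that $f(t,\xi,y,z,\dot\xi)$ is bounded by $L(1+\dot\xi)$ at $(y,z)=0$, and is Lipschitz with constant $L(1+\dot\xi)$ in $y$ and $L(1+\dot\xi)^{1/2}$ in $z$. Suppose that $g$ is $L$-Lipschitz in $y$, and $|g(t,v,0)|\leq L$ for $v\leq m$. Then \eqref{eq:sing} has a unique solution.
\end{proposition}

\begin{proof}
By martingale representation and optional sampling, every square integrable $\{\mc F_{\theta(s)}\}$-martingale has the form $M(0)+\int_0^{\theta(s)}ZdB$. Its bracket is $\int\zeta^2ds$ with $\zeta=\sqrt{\theta'}|Z(\theta)|$. By \eqref{eq:clock}, $\phi$ is $2L$-Lipschitz in $\hat Y$ and in $\sqrt{\theta'}Z(\theta)$, and is bounded when both vanish. Hence the Picard map is a contraction for the squared norm $E[\int_0^Se^{\lambda s}(\hat Y^2+\zeta^2)ds]$ with $\lambda$ large, as for an ordinary Lipschitz BSDE. Lemma~\ref{lem:est}, applied to $\pm\hat Y$ with $\Gamma(s)=s$, shows that $\hat Y$ is bounded.
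\end{proof}

The next lemma moves a solution from one plan to nearby regular plans.

\begin{lemma}\label{lem:transfer}
Let $g$ be continuous in $(t,v,y)$ and $K$-Lipschitz in $y$, with $|g|\leq K(1+v+|y|)$. Let $(Y,Z)$ solve \eqref{eq:sing}, and put $\ell=f(t,\xi,Y,Z,\dot\xi)$. Let $\xi_n\in\mc A_0$ be uniformly bounded. Suppose that, a.s., $\xi_n(t)\to\xi(t)$ for a.e.\ $t$ and for $t=T$. Define $Y_n$ by the forward equation
\[
dY_n=-\ell\,dt-g(t,\xi_n,Y_n)d\xi_n+ZdB,\qquad Y_n(0)=Y(0^-).
\]
Then the $Y_n$ are uniformly bounded and, a.s., $Y_n(t)\to Y(t)$ for a.e.\ $t$ and for $t=T$.
\end{lemma}

\begin{proof}
Put $N(t)=Y(0^-)-\int_0^t\ell\,dr+\int_0^tZdB$. Use one $S$ for all the plans, and put $\hat Y_n=Y_n(\theta_n)$. Then
\[
\hat Y=N(\theta)-\int_0^\cdot g(\theta,\eta,\hat Y)d\eta,\qquad
\hat Y_n=N(\theta_n)-\int_0^\cdot g(\theta_n,\eta_n,\hat Y_n)d\eta_n .
\]
The first identity shows that $N$ is bounded. The second, with Gr\"onwall's inequality, bounds $Y_n$.

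Fix $\omega$. Since $t+\xi(t)$ is strictly increasing, $\theta_n\to\theta$ pointwise. Hence $\eta_n\to\eta$ as well. These functions are 1-Lipschitz, so the convergence is uniform, and $\eta_n'\to\eta'$ weakly$^*$. It follows that
\[
N(\theta_n)-\int_0^\cdot g(\theta_n,\eta_n,\hat Y)d\eta_n\to\hat Y
\]
uniformly. By Gr\"onwall's inequality, $\hat Y_n\to\hat Y$ uniformly. Finally, $Y_n(t)=\hat Y_n(t+\xi_n(t))$.
\end{proof}

\section{The relaxed singular BSDE}\label{sec:relaxed}

We often suppress $(t,v,y)$, and we write $\mu=K(1+v+|y|)$. Define
\begin{align}
\bar g&=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\frac{F(z,c)}c:\ 1+|z|^2\leq\varepsilon c\Big\},\label{eq:gbar}\\
\bar f(z,c)&=\inf_{q>0}\Big\{qc+\sup_{a\geq0}\big[F(z,a)-(\bar g+q)a\big]\Big\},\qquad\bar F=\bar f+c\bar g.\label{eq:fbar}
\end{align}
The function $\bar f$ is concave and non-decreasing in $c$. Since $F$ is continuous at $c=0$ and has linear growth, $\bar f(z,0)=F_0(z)$. We call \eqref{eq:sing} with the drivers $(\bar f,\bar g)$ the \emph{relaxed equation}.

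Proposition~\ref{prop:wp} need not apply to this equation. Following Lepeltier and San Mart\'{\i}n (1997), we regularize, but with a weight which depends on the rate. For integers $k\geq2K$ put
\[
F_k(z,c)=\sup_{w\in\mb R^d}\big[F(z+w,c)-k\sqrt{1+c}\,|w|\big].
\]
Then $F_k\geq F_{k+1}\geq F$. Each $F_k$ satisfies (A1) and (A2) with the same $K$, and is Lipschitz in $z$ with constant $k\sqrt{1+c}$. Let $g_k,f_k,\bar F_k$ be obtained from $F_k$ by \eqref{eq:gbar}--\eqref{eq:fbar}. All suprema and infima may be taken over countable sets, so these functions are progressively measurable.

\begin{lemma}\label{lem:env}
\begin{itemize}
\item[(i)] We have $|\bar g|\leq\mu$, $F\leq\bar F$ and
\[
F_0\leq\bar f\leq2\mu(1+c)+K\sqrt{1+c}\,|z|.
\]
The function $\bar g$ is $K$-Lipschitz in $v,y$, and $\bar F$ is $K(1+c)$-Lipschitz in $v,y,z$. The same statements hold for $g_k,f_k,\bar F_k$. Moreover, $f_k$ is Lipschitz in $z$ with constant $k\sqrt{1+c}$.
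\item[(ii)] $g_k\downarrow\bar g$ and $\bar F_k\downarrow\bar F$ pointwise.
\item[(iii)] $\bar g$ and $g_k$ are continuous in $(t,v,y)$. For fixed $\omega$, $k$ and $q>0$, the function
\[
G_q(t,v,y,z)=\sup_{a\geq0}\big[F_k(z,a)-(g_k+q)a\big]
\]
is continuous in $(v,y)$. For $(v,y)$ in a bounded set and all $t,z$, it satisfies $|G_q|\leq C_q(1+|z|^2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The claims about $\bar g$ follow from (A1) and (A2). The number $\bar F(z,c)$ is the infimum of the values at $c$ of the affine majorants of $a\mapsto F(z,a)$ with slope at least $\bar g$. This gives $\bar F\geq F$ and $\bar f\geq F_0$. The tangent at $c$ to $\mu(1+a)+K\sqrt{1+a}\,|z|$ is such a majorant, which gives the upper bound.

If one of $v,y,z$ is moved by $\delta$, a majorant remains admissible after we add $K\delta(1+a)$. The same arguments apply to $F_k$. For $F_k$ and a move in $z$, it suffices to add the tangent at $c$ to $k\delta\sqrt{1+a}$.

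(ii) Both sequences decrease, and they dominate the claimed limits. The Lipschitz bound in $z$ gives $g_k=\limsup_{c\to\infty}F_k(0,c)/c$. By (A2) and $F(0,c)\geq-\mu(1+c)$, the supremum defining $F_k(0,c)$ may be restricted to
\begin{equation}\label{eq:w}
|w|\leq4\mu\sqrt{1+c}/k .
\end{equation}
For large $c$, such $w$ satisfy $1+|w|^2\leq17\mu^2k^{-2}c$. Hence $g_k\downarrow\bar g$.

Next, fix $z$ and $p>\bar g$, and choose $k_0$ with $g_{k_0}<p$. There is an $a_0$ such that $F_{k_0}(z,a)-pa\leq F_0(z)$ for $a>a_0$. If $k\geq K\sqrt{1+a_0}$, then $F_k(z,a)=F(z,a)$ for $a\leq a_0$, by (A1). So for large $k$,
\[
\bar F_k(z,c)\leq pc+\sup_a[F(z,a)-pa].
\]
Let $k\to\infty$ and take the infimum over $p$.

(iii) By (A1) and (A3), the functions $F(z,c)/c$ with $1+|z|^2\leq c$ are equicontinuous in $(t,v,y)$. By \eqref{eq:w}, so are the functions $F_k(0,c)/(1+c)$. Thus $\bar g$ and $g_k$ are continuous. By Dini's theorem, $\sup_{c\geq n}F_k(0,c)/(1+c)$ decreases to $g_k$ uniformly on compact sets. With the Lipschitz bound in $z$ and Young's inequality, we get on such sets
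\[
F_k(z,a)-(g_k+q)a\leq C_q(1+|z|^2)-qa/2 .
\]
Since also $G_q\geq F_0$, the bound on $G_q$ follows. The supremum may locally be restricted to bounded $a$, so $G_q$ is continuous in $(v,y)$.
\end{proof}

A \emph{mixture} is a probability $\pi$ with finite support on the pairs $(a,w)\in[0,\infty)\times\mb R^d$. We write $\pi[\cdot]$ for the average under $\pi$.

\begin{lemma}\label{lem:mix}
For all $(t,\omega,v,y,z,c)$ and $\varepsilon>0$ there is a mixture with rational atoms and weights such that
\begin{equation}\label{eq:mix}
|\pi[a]-c|<\varepsilon,\qquad\pi[|w|^2]<\varepsilon,\qquad\pi[F(z+w,a)]>\bar F(z,c)-\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
The inequalities are strict and $F$ is continuous in $(z,c)$, so we may ignore rationality. Since $\bar f$ is non-decreasing in $c$, we may also assume $c>0$.

Let $\Psi(c)$ be the supremum of $\pi[F(z,a)-a\bar g]$ over mixtures with $w=0$ and $\pi[a]\leq c$. The function $\Psi$ is finite, concave and non-decreasing, and $\Psi(a)\geq F(z,a)-a\bar g$. A supporting line at $c$ shows that $\bar f(z,c)\leq\Psi(c)$. Choose $\pi^0$ which attains $\Psi(c)$ up to $\varepsilon/2$.

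By \eqref{eq:gbar}, there are $a_j\to\infty$ and $z_j$ with $|z_j|^2/a_j\to0$ and $F(z_j,a_j)/a_j\to\bar g$. Put
\[
\lambda_j=(c-\pi^0[a])/a_j,\qquad\pi^j=(1-\lambda_j)\pi^0+\lambda_j\delta_{(a_j,z_j-z)} .
\]
Then $\pi^j[a]\to c$, $\pi^j[|w|^2]\to0$ and $\pi^j[F(z+w,a)]\to\pi^0[F(z,a)-a\bar g]+c\bar g$. Take $j$ large.
\end{proof}

\begin{theorem}\label{thm:exist}
(Maximal solution of the relaxed equation) Let $\xi\in\mc A$, and let $(Y^k,Z^k)$ solve \eqref{eq:sing} with the drivers $(f_k,g_k)$. The relaxed equation has a maximal solution $\overline Y^\xi$, and $Y^k(0^-)\downarrow\overline Y^\xi(0^-)$. The solution is unique if $\dot\xi$ is bounded, if $F$ is affine in $c$, or if (B1) holds.
\end{theorem}

\begin{proof}
The solutions $(Y^k,Z^k)$ exist by Proposition~\ref{prop:wp}. In \eqref{eq:hat} their drivers are
\[
\phi_k=\bar F_k\,\theta'+g_k\,(\eta'-\dot\xi(\theta)\theta').
\]
As functions of $(y,z)$, these decrease to the driver of the relaxed equation, by \eqref{eq:clock} and Lemma~\ref{lem:env}(ii). So Lemma~\ref{lem:est} shows that $\hat Y^k$ decreases and dominates every solution of the relaxed equation.

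By Lemma~\ref{lem:env}(i), $|\phi_k|\leq L(1+|\hat Y^k|+\sqrt{\theta'}|Z^k(\theta)|)$ with $L$ independent of $k$. Lemma~\ref{lem:est} bounds the $\hat Y^k$ uniformly. It\^o's formula for $(\hat Y^k)^2$ then bounds $Z^k$ in $\mc H^2$, and hence $\phi_k$ in $L^2(ds\times dP)$. It\^o's formula also gives
\[
E\Big[\int_0^T|Z^k-Z^l|^2dt\Big]\leq2E\Big[\int_0^S|\hat Y^k-\hat Y^l||\phi_k-\phi_l|ds\Big]\to0\quad\mbox{as }k,l\to\infty .
\]
Let $(\hat Y,Z)$ be the limit. The Lipschitz constants $K(1+c)$ of $\bar F_k$ and $K$ of $g_k$ do not depend on $k$. Therefore $\phi_k$ converges in measure, and so in $L^1$, to the relaxed driver at $(\hat Y,Z)$. Thus \eqref{eq:hat} passes to the limit, uniformly in $s$ in probability.

In the three special cases Proposition~\ref{prop:wp} applies directly. Here we use that $\bar f=F_0$ if $F$ is affine in $c$, and that $F_k=F$ under (B1).
\end{proof}

\section{The set of limit utilities}\label{sec:limits}

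We first show that the relaxed equation bounds all limits from above.

\begin{proposition}\label{prop:upper}
If $\xi_n\in\mc A_0$ and $\xi_n\to\xi\in\mc A$, then
\[
\limsup_nU(\xi_n)\leq\overline Y^\xi(0^-).
\]
\end{proposition}

\begin{proof}
Pass to a subsequence which realizes the upper limit and, a.s., converges at $T$ and at all continuity points of $\xi$ in $(0,T)$. Fix $k$ and write $(Y,Z)=(Y^k,Z^k)$. Let $Y_n$ be given by Lemma~\ref{lem:transfer}, and put $c_n=\dot\xi_n$,
\[
\ell=f_k(t,\xi,Y,Z,\dot\xi),\quad\ell_n=f_k(t,\xi_n,Y_n,Z,c_n),\quad V_n(t)=\int_0^t(\ell_n-\ell)dr .
\]
Then
\[
dY_n=-\bar F_k(t,\xi_n,Y_n,Z,c_n)dt+ZdB+dV_n .
\]
Let $A_n(t)=V_n(t)-\min_{r\leq t}V_n(r)$. We claim that $\sup_tA_n(t)\to0$ in $L^2$.

Fix $\omega$. For every $q>0$,
\begin{equation}\label{eq:sandwich}
-C(1+|Z|)\leq\ell_n\leq qc_n+G_q(t,\xi_n,Y_n,Z).
\end{equation}
The integrals $\int_0^Tc_ndt$ are bounded and $q$ is arbitrary. So Lemma~\ref{lem:env}(iii) shows that $(\ell_n)$ is uniformly integrable on $[0,T]$. Every subsequence therefore has a further subsequence with a weak limit $\ell^*$ in $L^1$. Integrating \eqref{eq:sandwich} between continuity points $t_1<t_2$ of $\xi$ in $(0,T)$, we obtain
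\[
\int_{t_1}^{t_2}\ell^*dt\leq q\big(\xi(t_2)-\xi(t_1)\big)+\int_{t_1}^{t_2}G_q(t,\xi,Y,Z)dt .
\]
Differentiation gives $\ell^*\leq q\dot\xi+G_q(t,\xi,Y,Z)$ a.e. Taking the infimum over rational $q$, we get $\ell^*\leq\ell$. Thus $V_n$ converges uniformly, along the subsequence, to a non-increasing function. This proves $\sup_tA_n\to0$ a.s. By Lemma~\ref{lem:env}(i), $\sup_tA_n\leq C+C(\int_0^T|Z|^2dt)^{1/2}$ with a deterministic $C$, and the claim follows.

Now put $D=Y^{\xi_n}-Y_n+A_n$. Since $F\leq\bar F_k$,
\[
dD\geq-\big[K(1+c_n)(|D|+A_n)+k\sqrt{1+c_n}\,|Z^{\xi_n}-Z|\big]dt+(Z^{\xi_n}-Z)dB .
\]
Also, $D(T)=H^{\xi_n}-Y_n(T)+A_n(T)\to0$ in $L^2$. Lemma~\ref{lem:est} applies with constants independent of $n$, and gives $(U(\xi_n)-Y^k(0^-))^+\to0$. Let $k\to\infty$.
\end{proof}

To attain the bound, we construct processes which almost solve \eqref{eq:sdu}. Without (B1), we have no stability estimate which is uniform in the rate. The errors must then be removed exactly, by changing the plan on an event of small probability.

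For a continuous path $V$, let $\dd(V)=\sup_{r\leq t}(V(r)-V(t))$ be its largest drawdown. This quantity is subadditive in $V$. Let (B3$'$) denote (B3) with the reverse inequality $F\leq F_0$.

\begin{lemma}\label{lem:correct}
Assume one of (B1), (B2), (B3$'$). Let $\xi_n\in\mc A_0$ have rates $c_n$, let $\xi_n\to\xi$, and let $Z_n\in\mc H^2$. Let $Y_n$ be uniformly bounded, continuous and adapted, with $Y_n(0)=y_0$. Define the \emph{defect}
\[
V_n(t)=Y_n(t)-y_0+\int_0^tF(r,\xi_n,Y_n,Z_n,c_n)dr-\int_0^tZ_ndB .
\]
Suppose that $Y_n(T)\to H^\xi$ and $\dd(V_n)\to0$ in probability. Then there are $\xi_n'\in\mc A_0$ with $\xi_n'\to\xi$ and $\liminf_nU(\xi_n')\geq y_0$.
\end{lemma}

\begin{proof}
Let $\xi_n\leq m$, $S=T+m$ and $|Y_n|<R$. Fix $\delta>0$ and put $\rho=\delta e^{-KS}/4$. We prove the claim with $y_0-\delta$ in place of $y_0$, and with a bound on $\xi_n'$ which does not depend on $\delta$. A diagonal sequence then gives the lemma.

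Solve the forward equation
\[
dW_n=-F(t,\xi_n,W_n,\tilde Z_n,c_n)dt+\tilde Z_ndB,\qquad W_n(0)=y_0-\delta .
\]
Here $\tilde Z_n=Z_n$ up to the first time $\tau_n$ at which $W_n=R$, and $\tilde Z_n=0$ afterwards. By Gr\"onwall's inequality, $W_n\leq R':=(1+m+R)e^{KS}+K$.

Put $A_n(t)=V_n(t)-\max_{r\leq t}V_n(r)$ and $D=Y_n-A_n-W_n$. On the event $\{\dd(V_n)\leq\rho\}$ we have $|A_n|\leq\rho$ and, up to $\tau_n$,
\[
dD\geq-K(1+c_n)(|D|+\rho)dt,\qquad D(0)=\delta .
\]
As long as $D\geq0$, this gives $D+\rho\geq\delta e^{-KS}=4\rho$. So $D$ stays above $3\rho$, and $W_n\leq Y_n-2\rho$. In particular, $W_n$ does not reach $R$ on this event. We conclude that
\begin{equation}\label{eq:margin}
P\big(W_n(T)>H^{\xi_n}-\rho\big)\to0,\qquad\big(W_n(T)-H^{\xi_n}+\rho\big)^+\to0\mbox{ in }L^2 .
\end{equation}

\emph{Case (B1).} Apply Lemma~\ref{lem:est} to $W_n-Y^{\xi_n}$. By \eqref{eq:margin}, we may take $\xi_n'=\xi_n$.

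\emph{Case (B2).} By \eqref{eq:margin} and continuity of the paths, there are times $t_n<T$ such that the events
\[
\Omega_n=\{W_n(t_n)>Y^{\xi_n}(t_n)\}\in\mc F_{t_n}
\]
satisfy $P(\Omega_n)\to0$. Let $\kappa$ correspond to $R'$ in (B2), and define $a_n$ by
\[
\kappa a_n-1/\kappa=2R'/(T-t_n).
\]
Let $\xi_n'$ have the rate $a_n$ on $\Omega_n\times(t_n,T]$, and the rate $c_n$ elsewhere. Since $a_n(T-t_n)\leq2R'/\kappa+T/\kappa^2$, these plans are uniformly bounded, and $\xi_n'\to\xi$.

Consider the affine function of time which goes from $R'$ at $t_n$ to $-R'$ at $T$. With $Z=0$, it is a subsolution of \eqref{eq:sdu} on $\Omega_n\times[t_n,T]$, and it ends below $H^{\xi_n'}$. Hence $Y^{\xi_n'}(t_n)\geq R'$ on $\Omega_n$. Outside $\Omega_n$, the plan and the payoff are unchanged, so $Y^{\xi_n'}(t_n)=Y^{\xi_n}(t_n)$. Thus $Y^{\xi_n'}(t_n)\geq W_n(t_n)$ a.s. Comparison on $[0,t_n]$ gives $U(\xi_n')\geq y_0-\delta$.

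\emph{Case (B3$'$).} The payoff $H$ does not depend on the plan. Let $Y^0$ and $Y^\rho$ solve the BSDE with driver $F_0$ and terminal values $H$ and $H-\rho$. By comparison, $Y^0-Y^\rho\geq\rho e^{-KT}$. Since $F\leq F_0$, the process $W_n$ is a subsolution for $F_0$. Lemma~\ref{lem:est}, \eqref{eq:margin} and Doob's inequality give $\sup_t(W_n-Y^\rho)^+\to0$ in probability.

So $\tau_n'=\inf\{t:W_n(t)\geq Y^0(t)\}$ is infinite with probability tending to one. In particular $y_0-\delta<Y^0(0)$. Put $\xi_n'(t)=\xi_n(t\wedge\tau_n')$. Then $\xi_n'\to\xi$, and $Y^{\xi_n'}=Y^0\geq W_n$ at time $\tau_n'\wedge T$. Comparison gives $U(\xi_n')\geq y_0-\delta$.
\end{proof}

\begin{theorem}\label{thm:max}
(The largest limit utility) Assume (A1)--(A3) and one of (B1), (B2), (B3$'$). Then for every $\xi\in\mc A$,
\[
\max\mc L(\xi)=\overline Y^\xi(0^-).
\]
\end{theorem}

\begin{proof}
Let $\xi\leq m$, and let $(Y,Z)$ be the maximal solution of the relaxed equation. By Proposition~\ref{prop:upper}, it suffices to verify the hypotheses of Lemma~\ref{lem:correct} with $y_0=Y(0^-)$.

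\emph{Step 1: Smoothing the plan.} Put $\xi=0$ on the negative axis. For $n>1/T$, let $\xi_n$ have the rate
\begin{equation}\label{eq:moll}
c_n(t)=n\big(\xi(t)-\xi(t-\tfrac1n)\big)+n\,\mathbf 1_{\{t>T-1/n\}}E[\Delta\xi(T)|\mc F_{T-1/n}].
\end{equation}
Then $\xi_n\in\mc A_0$ and $\xi_n\leq2m$. Almost surely, $\xi_n(t)\to\xi(t)$ and $c_n(t)\to\dot\xi(t)$ for a.e.\ $t$. Also $\xi_n(T)\to\xi(T)$, because $\mc F_{T^-}=\mc F_T$.

Let $Y_n$ be given by Lemma~\ref{lem:transfer}, so that $Y_n(T)\to H^\xi$. Put
\[
\ell=\bar f(t,\xi,Y,Z,\dot\xi),\quad\ell_n=\bar f(t,\xi_n,Y_n,Z,c_n),\quad\Lambda_n=\bar F(t,\xi_n,Y_n,Z,c_n).
\]
Then
\begin{equation}\label{eq:step1}
dY_n=-\Lambda_ndt+ZdB+(\ell_n-\ell)dt .
\end{equation}
Being concave and non-decreasing, $\bar f$ is lower semicontinuous in $c$. With Lemma~\ref{lem:env}(i), this gives $\liminf\ell_n\geq\ell$ a.e. Since $\ell_n\geq-C(1+|Z|)$, dominated convergence yields $\int_0^T(\ell-\ell_n)^+dt\to0$ a.s.

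\emph{Step 2: Choosing mixtures.} Fix $n$. List the rational mixtures as $\pi_1,\pi_2,\dots$, and put $\pi_0=\delta_{(0,0)}$. Let $j(t)\geq1$ be the first index for which \eqref{eq:mix} holds at $(t,\xi_n,Y_n,Z,c_n)$ with $\varepsilon=1/n$. This process is progressive. Reset it to $0$ wherever it exceeds a constant $J$.

Let $\bar a(t)$, $\bar w(t)$ and $\Lambda(t)$ be the averages under $\pi_{j(t)}$ of $a$, $|w|^2$ and $F(t,\xi_n,Y_n,Z+w,a)$. Then $\bar a\leq c_n+1$. By dominated convergence, we can choose $J$ so that
\begin{equation}\label{eq:step2}
E\Big[\int_0^T\big(|\bar a-c_n|+\bar w+(\Lambda_n-\Lambda)^+\big)dt\Big]\leq\frac{3T+1}n .
\end{equation}

\emph{Step 3: Fast switching.} Write $\pi_j$ as the law of a 1-periodic step function $(a_j(u),w_j(u))$, with $u$ uniform on $[0,1]$. For $l\in\mb N$ put
\[
c^l(t)=a_{j(t)}(lt),\qquad\xi^l(t)=\int_0^tc^ldr,\qquad Z^l(t)=Z(t)+w_{j(t)}(lt).
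\]
Only finitely many atoms occur. So, by the Riemann--Lebesgue lemma, the integrals over $[0,t]$ of
\[
c^l,\qquad|Z^l-Z|^2,\qquad F(r,\xi_n,Y_n,Z^l,c^l)
\]
converge as $l\to\infty$ to those of $\bar a$, $\bar w$ and $\Lambda$, a.s.\ uniformly in $t$. In particular $\lim_l\xi^l(T)\leq2m+T$.

Let $V^l$ be the defect of $(\xi^l,Y_n,Z^l)$. By \eqref{eq:step1} and (A1),
\begin{align*}
\dd(V^l)\leq{}&\int_0^T\big((\ell-\ell_n)^++(\Lambda_n-\Lambda)^+\big)dt+K(T+\xi^l(T))\sup_t|\xi^l-\xi_n|\\
&+2\sup_t\Big|\int_0^t(Z^l-Z)dB\Big|+o(1),
\end{align*}
where $o(1)\to0$ a.s.\ as $l\to\infty$. By Step 1, \eqref{eq:step2} and Doob's inequality, we can choose $l=l(n)$ such that, as $n\to\infty$,
\[
\dd(V^l)+\sup_t|\xi^l-\xi_n|\to0\mbox{ in probability},\qquad P(\xi^l(T)>2m+T+1)\to0 .
\]
Stop $\xi^l$ at the level $2m+T+1$. This changes the plan and the defect only on an event of vanishing probability. Now Lemma~\ref{lem:correct} applies.
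\end{proof}

For lower limits, define $\underline g$ by \eqref{eq:gbar} with an infimum in place of the supremum, and put
\[
\underline f(z,c)=\sup_{q>0}\Big\{-qc+\inf_{a\geq0}\big[F(z,a)-(\underline g-q)a\big]\Big\}.
\]

\begin{theorem}\label{thm:interval}
(All limit utilities) Assume (A1)--(A3), and either (B1) or both (B2) and (B3). For every $\xi\in\mc A$, equation \eqref{eq:sing} with the drivers $(\underline f,\underline g)$ has a minimal solution $\underline Y^\xi$, and
\[
\mc L(\xi)=\big[\underline Y^\xi(0^-),\ \overline Y^\xi(0^-)\big].
\]
\end{theorem}

\begin{proof}
The aggregator $-F(t,v,-y,-z,c)$ with the payoff $-h$ has utility $-U$. It satisfies (A1) and (A3). It satisfies (A2) and (B1) if $F$ satisfies (B1), and it satisfies (A2) and (B3$'$) if $F$ satisfies (B3). So Theorems~\ref{thm:exist} and~\ref{thm:max} give the minimal solution and both endpoints.

Let $\xi_n^-,\xi_n^+\to\xi$ realize the endpoints, and let $u$ lie strictly between them. For fixed $n$, the map $\lambda\mapsto U(\lambda\xi_n^++(1-\lambda)\xi_n^-)$ is continuous on $[0,1]$, by stability of Lipschitz BSDEs. For large $n$ it takes the value $u$. The corresponding plans converge to $\xi$.
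\end{proof}

\begin{remark}\label{rem:pure}
If $\dot\xi=0$, as for a bounded local time or a sum of lumps, the endpoints are the singular recursive utilities with drivers $(F_0,\underline g)$ and $(F_0,\bar g)$. If also $\underline g=\bar g$, all approximations give the same value. So, under the assumptions of Theorem~\ref{thm:interval}, equation \eqref{eq:do} is then a consequence of \eqref{eq:sdu}, even if $F$ is not affine in $c$.
\end{remark}

\section{A characterization of singular recursive utility}\label{sec:char}

Let $U_s$ be the singular recursive utility with the drivers $(F_0,\bar g)$. It is defined on all of $\mc A$, by Proposition~\ref{prop:wp}.

\begin{theorem}\label{thm:char}
Assume (A1)--(A3), and (B1) or (B2). The following statements are equivalent:
\begin{itemize}
\item[(i)] $U$ is continuous on $\mc A_0$.
\item[(ii)] $U$ has a continuous extension to $\mc A$.
\item[(iii)] $U=U_s$ on $\mc A_0$.
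\end{itemize}
They hold for every bounded terminal payoff if and only if, a.s.,
\begin{equation}\label{eq:affine}
F(t,v,y,z,c)=F_0(t,v,y,z)+c\,\bar g(t,v,y)\quad\mbox{for all }t,v,y,z,c.
\end{equation}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(ii). The aggregator $F_0+c\bar g$ satisfies (A1)--(A3) and (B1). Its upper and lower drivers both equal $(F_0,\bar g)$. Apply Proposition~\ref{prop:upper} to it and to its reflection from the proof of Theorem~\ref{thm:interval}. This gives $U_s(\xi_n)\to U_s(\xi)$ for regular $\xi_n\to\xi$. For general $\xi_n$, use \eqref{eq:moll} to replace $\xi_n$ by a regular plan which is within $1/n$ of it, both in distance and in the value of $U_s$. So $U_s$ is continuous.

(ii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(iii). Let $\xi\in\mc A_0$ have the rate $c$. Theorem~\ref{thm:max} and $\bar f\geq F_0$ give
\begin{equation}\label{eq:chain}
U(\xi)=\overline Y^\xi(0)\geq U_s(\xi).
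\end{equation}
For the reverse inequality, take a constant $a\geq1+\sup c$. Let $\xi^l$ have the rate $a$ when the fractional part of $lt$ is less than $c(t)/a$, and the rate $0$ otherwise. These rates converge to $c$ weakly$^*$ for each $\omega$, as one sees by squeezing $c$ between simple functions. So $\xi^l\to\xi$.

Let $(Y^a,Z^a)$ solve the BSDE with terminal value $H^\xi$ and driver
\[
F^a(t,y,z)=\Big(1-\frac ca\Big)F_0(t,\xi,y,z)+\frac caF(t,\xi,y,z,a).
\]
The defect $V^l$ of $(\xi^l,Y^a,Z^a)$ satisfies $\sup_t|V^l|\to0$ a.s.\ and in $L^2$. The rates are bounded by $a$, so Lemma~\ref{lem:est} applies to $\pm(Y^{\xi^l}-Y^a+V^l)$ uniformly in $l$. It gives $U(\xi^l)\to Y^a(0)$. Hence $U(\xi)=Y^a(0)$ by (i).

The Lipschitz constant of $F^a$ is at most $K(1+c)$, for every $a$. Let $(Y,Z)$ be the solution defining $U_s(\xi)$. By Lemma~\ref{lem:est},
\[
\big((U(\xi)-U_s(\xi))^+\big)^2\leq CE\Big[\int_0^T\big((F^a-F_0-c\bar g)^+\big)^2dt\Big],
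\]
where the drivers are evaluated along $(\xi,Y,Z)$. The integrand is at most $C(1+|Z|^2)$. It tends to $0$ as $a\to\infty$, because $\limsup_aF(z,a)/a\leq\bar g$. This proves (iii).

Clearly \eqref{eq:affine} implies (iii) for every payoff. Conversely, suppose (i) holds for every payoff. Then \eqref{eq:chain} is always an equality. The driver $\bar F$ dominates both $F$ and $F_0+c\bar g$. By strict comparison, the identity in \eqref{eq:affine} holds a.e.\ along the solution of \eqref{eq:sdu}, for every regular plan and every bounded payoff.

Fix $(t_0,v,y,z,c)$ with $0<t_0<T$. Consume at the rate $v/t_0$ before $t_0$ and at the rate $c$ afterwards. Solve \eqref{eq:sdu} forwards from $Y(t_0)=y$, with $Z=z$ until $|Y-y|=1$ and $Z=0$ from then on. The result $Y(T)$ is bounded, and we take it as the payoff. By uniqueness, $(Y,Z)=(Y^\xi,Z^\xi)$ on $[t_0,T]$. Letting $t\downarrow t_0$, we obtain the identity at $(t_0,v,y,z,c)$ a.s. Continuity extends it from a countable dense set to all points.
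\end{proof}

\section{Applications}\label{sec:app}

We begin with the optimal consumption problem.

\begin{corollary}\label{cor:opt}
Assume (A1)--(A3), and (B1) or (B2). Let $\Phi,\Pi:\mc A\to\mb R$ be continuous, let $\psi$ be continuous and non-decreasing, and let $w_0\in\mb R$. Then
\[
\sup_{\xi\in\mc A_0,\ \Pi(\xi)<w_0}\big[\Phi(\xi)+\psi(U(\xi))\big]=\sup_{\xi\in\mc A,\ \Pi(\xi)<w_0}\big[\Phi(\xi)+\psi(\overline Y^\xi(0^-))\big].
\]
\end{corollary}

\begin{proof}
For regular $\xi$ we have $U(\xi)\in\mc L(\xi)$, so the left side is at most the right side. For the converse, use a sequence from Theorem~\ref{thm:max}. It eventually satisfies the strict constraint.
\end{proof}

Here $\Pi(\xi)$ may be the price $E[\int p\,d\xi]$, for a bounded continuous process $p$. The term $\Phi$ may be a continuous functional of the cash flow, as in the performance criterion of Dahl and {\O}ksendal (2017).

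\begin{example}
(A singular driver which depends on $Z$) Let
\[
F=f(t,v,y,z)+c\,g(t,v,y,z)
\]
satisfy (A1)--(A3) and (B2). Then $\bar f=f$ and $\bar g=\sup_zg$. So the value in Corollary~\ref{cor:opt} depends on $g$ only through $\sup_zg$.

For instance, $F=c(1-\gamma|z|)$ with $\gamma\geq0$ is a multiple-priors utility in the style of Chen and Epstein (2002), with drift ambiguity $\gamma c(t)$. For every $\gamma$ and every plan,
\[
\max\mc L(\xi)=E[H^\xi+\xi(T)].
\]
Thus this ambiguity has no effect on the optimal value.
\end{example}

\begin{example}\label{ex:threshold}
(The threshold $1/2$) Let $\chi$ be bounded and Lipschitz, with $\inf\chi>0$. For $0\leq\alpha\leq1$, take $h=0$ and
\[
F=c\,\chi(c^{\alpha-1}z),\qquad F_0=0 .
\]
Then (A1)--(A3), (B2) and (B3) hold. If $\alpha\leq1/2$, the argument of $\chi$ tends to $0$ in the regime \eqref{eq:intro}. If $\alpha>1/2$, it can be held at any value. So for every plan with $\dot\xi=0$, Remark~\ref{rem:pure} gives
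\[
\mc L(\xi)=\begin{cases}\{\chi(0)E[\xi(T)]\}&\mbox{if }\alpha\leq1/2,\\[2pt]
\big[\inf\chi\cdot E[\xi(T)],\ \sup\chi\cdot E[\xi(T)]\big]&\mbox{if }\alpha>1/2.\end{cases}
\]
For every $\alpha<1$, the limit of $F/c$ at fixed $z$ is $\chi(0)$, while $\sup_zF/c=\sup\chi$. Neither quantity detects the threshold.
\end{example}

\begin{remark}
The following examples show where the results stop.

(a) Theorem~\ref{thm:max} fails under (A1)--(A3) alone. If $F=c\min(|z|,1)$ and $h=0$, then $U=0$, but $\overline Y^\xi(0^-)=E[\xi(T)]$.

(b) The changes on rare events in Lemma~\ref{lem:correct} cannot be avoided. Let $F=c\chi(z)$, with $\chi$ as above and $\inf\chi<\chi(0)<\sup\chi$. For a regular plan, Girsanov's theorem makes $Y^\xi+\chi(0)\xi$ a martingale under an equivalent measure $Q$. Hence
\begin{equation}\label{eq:girs}
U(\xi)=E_Q[H^\xi+\chi(0)\xi(T)].
\end{equation}
For $h=0$ we get $U(\xi)\leq\chi(0)\|\xi(T)\|_\infty$. Yet $\max\mc L(\xi)=\sup\chi$ when $\xi(T)=1$. So Theorem~\ref{thm:max} does not extend to convergence which is uniform in $\omega$, and Corollary~\ref{cor:opt} does not extend to an almost sure cap on $\xi(T)$.

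(c) The condition on $h$ in (B3) cannot be dropped from Theorem~\ref{thm:interval}. With $F$ as in (b), take $X=-\xi$ and $h(x)=-\chi(0)\min(|x|,1)$. Then $U\geq0$ by \eqref{eq:girs}, whereas $\underline Y^\xi(0^-)=\inf\chi-\chi(0)<0$ when $\xi(T)=1$.
\end{remark}

\end{document}
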